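\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\SO}[1]{\mathrm{SO}(#1)}
\newcommand{\SE}[1]{\mathrm{SE}(#1)}
\newcommand{\FK}{\mathcal{FK}}
\newcommand{\IK}{\mathcal{IK}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A short derivation of the inverse-kinematics catalog\\
  for $\SE{2}$, $\SO{3}$ and $\SE{2}\times\real$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short derivation of the Mart\'inez--Cort\'es--Bullo
  catalog of closed-form motion planners, some global and some local, for
  controllable underactuated systems on $\SE{2}$, $\SO{3}$ and
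  $\SE{2}\times\real$. All seven planners on $\SE{2}$ and
  $\SE{2}\times\real$ follow from one identity, which replaces a motion
  primitive by the translation along its chord. On $\SO{3}$ we use a known
  stabilizer argument. The sequences of primitives are the original ones,
  and each domain contains the original domain.
\end{abstract}

\section{Introduction}

This paper revisits the motion planners of Mart\'inez, Cort\'es and
Bullo~\cite{MCB}. Their main result is a catalog: controllable underactuated
left-invariant systems on $\SE{2}$, $\SO{3}$ and $\SE{2}\times\real$ reduce
to eight classes, and each class is steered, globally or near the identity,
by at most five flows whose durations are given in closed form. We show that
seven of the eight planners amount to drawing one or two chords of a line or
a circle.

\subsection*{Literature review}

The proof in~\cite{MCB} proceeds class by class. It expands a product of
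exponentials in coordinates and checks a proposed solution against the
expansion. In the hardest class, $\cT_2$, the solution involves a root of an
auxiliary quadratic equation, and the final computation is omitted. We know
of no other proof of the whole catalog. All our comparisons refer to the
arXiv version of~\cite{MCB}.

The case of $\SO{3}$ belongs to the theory of Euler angles about
nonorthogonal axes; see~\cite{Dav,DA,PB,Ham}. Our argument there is that of
D'Alessandro~\cite[Sections 3 and 4]{DA}, specialized to three factors. We
include it for completeness and claim no improvement on it.

The tools used for the other groups also have precedents. Eliminating a
rotation by following a point of its axis is the basic device of the
Paden--Kahan method~\cite{MLS}. Planar trajectories made of body-fixed
rotations and translations are studied in~\cite{FB}. Writing a circular arc
as a turn, a chord and an equal turn is familiar from odometry. Padding one
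rotation with two others, so that the resulting blocks add up, is how
Hamada~\cite[Proposition 1]{Ham} builds decompositions on the sphere; our
Lemma~\ref{lem:chord} is a flat counterpart of that step. The classes, the
sequences of primitives, the quantities $\rho$ and $\gamma$ below, and the
use of two opposite segments for the class $\cT_1$ come from~\cite{MCB}.

\subsection*{Problem statement}

Let $V_1,\dots,V_m$ be left-invariant vector fields on one of the three
groups $G$, viewed as elements of its Lie algebra. The system is
\emph{underactuated} if $m<\dim G$, and \emph{controllable} if these inputs
generate the Lie algebra. A multiindex $\sigma=(j_1,\dots,j_k)$ defines the
forward-kinematics map
\[
  \FK^{\sigma}(t_1,\dots,t_k)=\exp(t_1V_{j_1})\cdots\exp(t_kV_{j_k}).
\]
The factors are the \emph{motion primitives}, and the real numbers
$t_1,\dots,t_k$ are their \emph{coasting times}. A \emph{planner} on
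$D\subset G$ is a map $\IK\colon D\to\real^k$ with $\FK^\sigma(\IK(g))=g$
for all $g\in D$. Rescaling an input only rescales its coasting times.

A single input is never controllable, and a triple containing a controllable
pair can be steered with that pair. The theorem below covers the remaining
controllable underactuated systems.

\subsection*{Contribution}

We prove the catalog in the following form. Targets in $\SE{2}\times\real$
are written $(\theta,w,z)$, with angle $\theta$, position
$w=x+iy\in\complex$ and height $z$. Inputs are written accordingly as
$V_j=(a_j,v_j,d_j)$. On $\SE{2}$ the last entry is dropped.

\begin{theorem}[The catalog]\label{thm:main}
  Consider a controllable system with two inputs on $\SE{2}$, $\SO{3}$ or
  $\SE{2}\times\real$, or with three inputs on $\SE{2}\times\real$ of which
  no two are controllable. After reordering and rescaling the inputs, and
  rotating the frame in the case of $\SO{3}$, the system belongs to one of
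  the classes below. It has a closed-form planner with the listed multiindex
  on the listed domain, and this domain contains the one given
  in~\cite{MCB}.
  \[
  \begin{array}{l|l|l|l|l}
    \text{class}&\text{inputs}&\text{conditions}&\sigma&\text{domain}\\
    \hline
    \cS_1&(1,v_1),\ (0,v_2)&v_2\ne0&(1,2,1)&G\\
    \cS_2&(1,v_1),\ (1,v_2)&v_2\ne v_1&(1,2,1)&\rho\le2\\
    \SO{3}&e_z,\ n&\|n\|=1,\ |n_3|<1&(1,2,1)&R_{33}\ge2n_3^2-1\\
    \cT_1&(1,v_1,d_1),\ (0,v_2,1)&v_2\ne0&(1,2,1,2,1)&G\\
    \cT_2&(1,v_1,d_1),\ (1,v_2,d_2)&v_2\ne v_1,\ d_2\ne d_1&(1,2,1,2,1)
      &\rho\le4|\cos(\gamma/4)|\\
    \cT_3&(1,v_1,d_1),\ (0,v_2,0),\ (1,v_1,d_3)&v_2\ne0,\ d_3\ne d_1
      &(1,3,2,1)&G\\
    \cT_4&(1,v_1,d_1),\ (0,v_2,0),\ (0,0,d_3)&v_2\ne0,\ d_3\ne0
      &(1,2,1,3)&G\\
    \cT_5&(1,v_1,d_1),\ (1,v_2,d_1),\ (0,0,d_3)&v_2\ne v_1,\ d_3\ne0
      &(1,2,1,3)&\rho\le2
  \end{array}
  \]
  Here $R$ is the target in $\SO{3}$,
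  $\rho=|w-iv_1(1-e^{i\theta})|/|v_2-a_2v_1|$ and, for the classes $\cT_1$
  and $\cT_2$, $\gamma=(z-d_1\theta)/(d_2-a_2d_1)$.
\end{theorem}

The simplification is that the seven separate verifications on $\SE{2}$ and
$\SE{2}\times\real$ are replaced by Lemma~\ref{lem:chord}, from which the
coasting times are read off. In particular, $\cT_2$ is solved together with
$\cT_1$, at the cost of the formula for a difference of two sines.
Sections~\ref{sec:SE2}, \ref{sec:SO3} and~\ref{sec:SE2R} treat the three
groups in turn. The last also proves the obstruction of~\cite{MCB} to
steering $\cT_1$-systems with four primitives and small coasting times.

Our coasting times are not always the printed ones. We use different
expressions for $\cT_2$, and the printed expressions for $\SO{3}$ and
$\cT_1$ fail at some targets; see Remarks~\ref{rem:SO3} and~\ref{rem:T1}.

\subsection*{Notation}

Our $v_j$ is $b_j+ic_j$ in the notation of~\cite{MCB}. The angle $\theta$ of
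a target is a real number. One may take $\theta\in(-\pi,\pi]$, but the proofs
work for any choice. We write $\arg$ for the argument of a complex number,
with $\arg0=0$, and $e_z=(0,0,1)\in\real^3$.

\section{Planners for $\SE{2}$}\label{sec:SE2}

We represent $g=(\theta,w)$ and $V=(a,v)$ by the complex matrices
\[
  g=\begin{bmatrix}e^{i\theta}&w\\0&1\end{bmatrix},\qquad
  V=\begin{bmatrix}ia&v\\0&0\end{bmatrix}.
\]
Thus $g$ moves a point $\zeta\in\complex$ to $e^{i\theta}\zeta+w$, and $V$
gives it the velocity $ia\zeta+v$. The bracket is
\begin{equation}\label{eq:bracket}
  [V_j,V_k]=(0,ip_{jk}),\qquad p_{jk}=a_jv_k-a_kv_j .
\end{equation}

\begin{lemma}[Controllability conditions]\label{lem:ctrl-SE2}
  The pair $V_1,V_2$ is controllable if and only if $p_{12}\ne0$.
\end{lemma}

\begin{IEEEproof}
  If $p_{12}=0$, the inputs commute and generate only their span. Otherwise
  we may assume $a_1\ne0$. Then $[V_1,V_2]=(0,ip_{12})$ and
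  $[V_1,[V_1,V_2]]=(0,-a_1p_{12})$ span the translations, and $V_1$
  completes a basis.
\end{IEEEproof}

Given a controllable pair, reorder and rescale so that $a_1=1$ and
$a:=a_2\in\{0,1\}$. The two values of $a$ give the classes $\cS_1$ and
$\cS_2$. Put $p=p_{12}=v_2-av_1\ne0$.

The flow $h(t)=\exp(tV_1)$ is the rotation by $t$ about the point $o=iv_1$,
where the velocity of $V_1$ vanishes. Let $\tau(W)=(0,W)$ be the translation
by $W$. For a target $g=(\theta,w)$, the motion $g\,h(-\theta)$ has angle
zero and sends $o$ to $g(o)$. Hence
\begin{equation}\label{eq:target}
  g=\tau(p\rho e^{i\varphi})\,h(\theta),\qquad\text{where}\quad
  \rho e^{i\varphi}=\frac{g(o)-o}{p}=\frac{w-iv_1(1-e^{i\theta})}{p}
\end{equation}
in polar form. Finally, define the \emph{chord function}
\[
  \chi(s)=\int_{-s/2}^{s/2}e^{iat}\,dt=
  \begin{cases}s,&a=0,\\ 2\sin(s/2),&a=1.\end{cases}
\]

\begin{lemma}[Chord identity]\label{lem:chord}
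  For all $\psi,s\in\real$,
  \begin{equation}\label{eq:chord}
    h(\psi-as/2)\,\exp(sV_2)\,h(-\psi-as/2)
    =\tau\big(p\chi(s)e^{i\psi}\big).
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  The three angles add up to zero, so the product is a translation, and it
  suffices to follow $o$. The right factor fixes $o$. Under $\exp(tV_2)$,
  the velocity of $o$ starts at $iao+v_2=p$ and turns at rate $a$. The middle
  factor therefore displaces $o$ by
  $\int_0^s pe^{iat}dt=p\chi(s)e^{ias/2}$. The left factor rotates this
  displacement by $\psi-as/2$.
\end{IEEEproof}

\begin{proposition}[Inversion for $\cS_1$- and $\cS_2$-systems]
  \label{prop:SE2}
  For an $\cS_1$-system, let $s=\rho$. For an $\cS_2$-system, assume
  $\rho\le2$ and let $s=2\arcsin(\rho/2)$. Then $\FK^{(1,2,1)}$ takes the
  value $g$ at
  \begin{equation}\label{eq:IK3}
    \IK(g)=\big(\varphi-as/2,\ s,\ \theta-\varphi-as/2\big).
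  \end{equation}
\end{proposition}

\begin{IEEEproof}
  We have $\chi(s)=\rho$. Substitute~\eqref{eq:chord}, with $\psi=\varphi$,
  into~\eqref{eq:target}.
\end{IEEEproof}

\begin{remark}\label{rem:SE2}
  By the triangle inequality,
  \begin{equation}\label{eq:r}
    \rho\le r:=\frac{|w|+|v_1|\,|1-e^{i\theta}|}{|p|}.
  \end{equation}
  The domain for $\cS_2$ in~\cite{MCB} is the set where both terms of the
  numerator are at most $|p|$, so it lies in $\{\rho\le2\}$. No domain larger
  than $\{\rho\le2\}$ is possible, since by~\eqref{eq:chord} the value
  $\FK^{(1,2,1)}(t_1,t_2,t_3)$ has $\rho=|\chi(t_2)|$.
\end{remark}

\section{Planner for $\SO{3}$}\label{sec:SO3}

Identify the Lie algebra with $(\real^3,\times)$. For a unit vector $n$, the
flow $\exp(tn)$ is the rotation by $t$ about $n$:
\begin{equation}\label{eq:rod}
  \exp(tn)\,u=(n\cdot u)\,n+\big(u-(n\cdot u)\,n\big)\cos t
  +(n\times u)\sin t .
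\end{equation}

\begin{lemma}[Controllability conditions]
  The pair $V_1,V_2$ is controllable if and only if it is linearly
  independent.
\end{lemma}

\begin{IEEEproof}
  Two independent vectors and their cross product form a basis. Two
  dependent vectors generate at most a line.
\end{IEEEproof}

After rescaling and rotating the frame, a controllable pair consists of
$V_1=e_z$ and a unit vector $V_2=n$ with $|n_3|<1$. Again let
$h(t)=\exp(tV_1)$.

\begin{proposition}[Inversion on $\SO{3}$]
  For $R\in\SO{3}$ with $R_{33}\ge2n_3^2-1$, define in turn
  \begin{align*}
    t_2&=\arccos\frac{R_{33}-n_3^2}{1-n_3^2}, & M&=\exp(t_2n),\\
    t_1&=\arg(R_{13}+iR_{23})-\arg(M_{13}+iM_{23}), & Q&=M^{T}h(-t_1)R,\\
    t_3&=\arg(Q_{11}+iQ_{21}).
  \end{align*}
  Then $\FK^{(1,2,1)}(t_1,t_2,t_3)=R$.
\end{proposition}

\begin{IEEEproof}
  The hypothesis puts the argument of $\arccos$ in $[-1,1]$.
  By~\eqref{eq:rod}, $M_{33}=n_3^2+(1-n_3^2)\cos t_2=R_{33}$. The unit
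  vectors $Me_z$ and $Re_z$ thus have the same latitude, and $t_1$ is their
  difference in longitude. Hence $h(t_1)Me_z=Re_z$, also at the poles. So $Q$
  fixes $e_z$, which gives $Q=h(t_3)$.
\end{IEEEproof}

\begin{remark}\label{rem:SO3}
  This is the domain of~\cite{MCB}, and it is all of $\SO{3}$ if $n_3=0$.
  In~\cite{MCB}, $t_3$ is read from the third row of $R$, which requires
  $R_{33}\ne\pm1$. For example, the printed map returns $(0,0,0)$ for every
  rotation about $e_z$. Reading $t_3$ from $Q$ avoids the exception.
\end{remark}

\section{Planners for $\SE{2}\times\real$}\label{sec:SE2R}

Heights add under multiplication, and $[V_j,V_k]=(0,ip_{jk},0)$ with $p_{jk}$
as in~\eqref{eq:bracket}. Put $q_{jk}=a_jd_k-a_kd_j$.

\begin{lemma}[Controllability conditions]\label{lem:ctrl}
  A family of inputs is controllable if and only if some $p_{jk}$ is nonzero
  and some $q_{j'k'}$ is nonzero.
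\end{lemma}

\begin{IEEEproof}
  If all $p_{jk}$ vanish, the generated algebra is abelian, hence proper.
  Otherwise the iterated brackets span the plane $\{(0,v,0)\}$, as in
  Lemma~\ref{lem:ctrl-SE2}. The family is then controllable exactly when the
  vectors $(a_j,d_j)$ span $\real^2$.
\end{IEEEproof}

Given a controllable family, reorder and rescale so that $p=p_{12}\ne0$,
$a_1=1$, and all $a_j\in\{0,1\}$. For two inputs, $q_{12}\ne0$. The system is
then of class $\cT_2$ if $a_2=1$, and of class $\cT_1$, after scaling $d_2$
to $1$, if $a_2=0$.

\begin{lemma}[Classification of systems with three inputs]\label{lem:three}
  A controllable triple, so normalized, that contains no controllable pair
  satisfies
  \[
    q_{12}=0,\qquad q_{13}\ne0,\qquad V_3=a_3V_1+(0,0,q_{13}),\qquad
    a_2a_3=0 .
  \]
  The cases $(a_2,a_3)=(0,1)$, $(0,0)$, $(1,0)$ are the classes $\cT_3$,
  $\cT_4$, $\cT_5$, respectively.
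\end{lemma}

\begin{IEEEproof}
  We apply Lemma~\ref{lem:ctrl} repeatedly. The pair $V_1,V_2$ gives
  $q_{12}=0$. The vectors $(a_j,d_j)$ span $\real^2$, so $q_{13}\ne0$. The
  pair $V_1,V_3$ then gives $p_{13}=0$, that is, $v_3=a_3v_1$. Now
  $p_{23}=-a_3p_{12}$ and $q_{23}=a_2q_{13}$, so the pair $V_2,V_3$ gives
  $a_2a_3=0$.
\end{IEEEproof}

Keep $a=a_2$, $\chi$, $\rho$ and $\varphi$ from Section~\ref{sec:SE2}. Let
$h(t)=\exp(tV_1)$ and $\tau(W,Z)=(0,W,Z)$. Adding up the heights of the
factors in~\eqref{eq:target} and~\eqref{eq:chord}, we obtain
\begin{align}
  g&=\tau\big(p\rho e^{i\varphi},\,z-d_1\theta\big)\,h(\theta),
  \label{eq:target2}\\
  h(\psi-as/2)\,\exp(sV_2)\,h(-\psi-as/2)
  &=\tau\big(p\chi(s)e^{i\psi},\,q_{12}s\big).\label{eq:chord2}
\end{align}

\subsection{Systems with two inputs}

Here $\gamma=(z-d_1\theta)/q_{12}$. We first explain why $\cT_1$-systems are
given five primitives, although the group has dimension four.

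\begin{proposition}[Local obstruction to four primitives for $\cT_1$-systems]
  For a $\cT_1$-system, suppose that $\FK^{(2,1,2,1)}$ or $\FK^{(1,2,1,2)}$
  takes the value $\tau(ip\varepsilon,0)$, with $\varepsilon\ne0$ real. Then
  $d_1\ne0$, and the coasting times along $V_1$ add up to a nonzero multiple
  of $2\pi$. In particular, under either map, the image of a sufficiently
  small neighborhood of the origin is not a neighborhood of the identity. If
  $d_1=0$, neither is the image of $\real^4$.
\end{proposition}

\begin{IEEEproof}
  Since $\exp(tV_2)=\tau(pt,t)$ and $h(t)\tau(W,Z)=\tau(e^{it}W,Z)h(t)$,
  \begin{equation}\label{eq:four}
    \FK^{(2,1,2,1)}(t_1,t_2,t_3,t_4)
    =\tau\big(p(t_1+e^{it_2}t_3),\,t_1+t_3\big)\,h(t_2+t_4).
  \end{equation}
  If this is $\tau(ip\varepsilon,0)$, then $t_2+t_4=2\pi k$ for an integer
  $k$, $t_1+t_3=-2\pi kd_1$, and $e^{it_2}t_3=i\varepsilon-t_1$. The last
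  equation gives $|t_3|>|t_1|$, so $kd_1\ne0$. Taking inverses reverses the
  multiindex and changes the signs of $\varepsilon$ and of the times, which
  settles $\FK^{(1,2,1,2)}$.
\end{IEEEproof}

\begin{remark}
  For $d_1\ne0$ the restriction on the times is necessary, because
  $\FK^{(2,1,2,1)}$ is then onto. Indeed, by~\eqref{eq:target2}
  and~\eqref{eq:four} it suffices to solve
  $t_3(e^{it_2}-1)=\rho e^{i\varphi}-\gamma$ and to set $t_1=\gamma-t_3$,
  $t_4=\theta-t_2$. The left side equals $2it_3\sin(t_2/2)e^{it_2/2}$, so it
  takes every value with nonzero real part. If the right side is purely
  imaginary, replace $\theta$ by $\theta+2\pi$, which shifts $\gamma$ by
  $-2\pi d_1$.
\end{remark}

With five primitives we can draw two chords, and we give them opposite
headings.

\begin{proposition}[Inversion for $\cT_1$- and $\cT_2$-systems]
  For a $\cT_1$-system, let $\delta=\rho/2$. For a $\cT_2$-system, assume
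  $\rho\le4|\cos(\gamma/4)|$ and let
  \[
    \delta=2\arcsin\frac{\rho}{4\cos(\gamma/4)}
    \qquad(\delta=0\text{ if }\rho=0).
  \]
  Put $s_\pm=\gamma/2\pm\delta$. Then $\FK^{(1,2,1,2,1)}$ takes the value $g$
  at
  \begin{equation}\label{eq:IK5}
    \IK(g)=\big(\varphi+\pi-as_-/2,\ \ s_-,\ \ -\pi-a\gamma/2,\ \ s_+,\ \
    \theta-\varphi-as_+/2\big).
  \end{equation}
\end{proposition}

\begin{IEEEproof}
  We have $s_++s_-=\gamma$. The difference $\chi(s_+)-\chi(s_-)$ is $2\delta$
  if $a=0$, and $4\cos(\gamma/4)\sin(\delta/2)$ if $a=1$. In both cases it
  equals $\rho$. Hence~\eqref{eq:target2} reads
  \[
    g=\tau\big(p\chi(s_-)e^{i(\varphi+\pi)},\,q_{12}s_-\big)\;
    \tau\big(p\chi(s_+)e^{i\varphi},\,q_{12}s_+\big)\;h(\theta).
  \]
  Substitute~\eqref{eq:chord2} for both translations and merge adjacent
  factors $h$.
\end{IEEEproof}

\begin{remark}
  With $r$ as in~\eqref{eq:r}, the conditions that define the domain for
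  $\cT_2$ in~\cite{MCB} give $r\le4$ and $|\gamma|\le2\arccos(r/2-1)$. That
  domain lies in ours, because on it
  \[
    \rho\le r\le2+2\cos(\gamma/2)=4\cos^2(\gamma/4)\le4|\cos(\gamma/4)| .
  \]
\end{remark}

\begin{remark}\label{rem:T1}
  For $\cT_1$-systems, \eqref{eq:IK5} agrees with the formula printed
  in~\cite{MCB} when $|\gamma|<\rho$. The sign distinctions made there for
  other targets should be dropped. For example, with $V_1=(1,0,0)$,
  $V_2=(0,1,1)$ and $g=(0,1,3)$, they give the times $(0,1,\pi,2,-\pi)$,
  which lead to $(0,-1,3)$.
\end{remark}

\subsection{Systems with three inputs}

One chord is now enough, since the third input corrects the height.

\begin{proposition}[Inversion for $\cT_3$-, $\cT_4$- and $\cT_5$-systems]
  Consider a system of one of these classes, and assume $\rho\le2$ in the
  case of $\cT_5$. Let $(t_1,s,t_3)$ be the times~\eqref{eq:IK3}, and let
  $\lambda=(z-d_1\theta)/q_{13}$. Then
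  \[
    g=\begin{cases}
      \FK^{(1,3,2,1)}(t_1-\lambda,\ \lambda,\ s,\ t_3)&\text{for }\cT_3,\\
      \FK^{(1,2,1,3)}(t_1,\ s,\ t_3,\ \lambda)&\text{for }\cT_4
      \text{ and }\cT_5.
    \end{cases}
  \]
\end{proposition}

\begin{IEEEproof}
  Since $q_{12}=0$, equation~\eqref{eq:chord2} gives
  $h(t_1)\exp(sV_2)h(t_3)=\tau(p\rho e^{i\varphi},0)h(\theta)$.
  By~\eqref{eq:target2}, it remains to multiply by the central element
  $\tau(0,q_{13}\lambda)$. As $V_3=a_3V_1+(0,0,q_{13})$, this element is
  $h(-a_3\lambda)\exp(\lambda V_3)$. Insert it after the first factor if
  $a_3=1$, and after the last if $a_3=0$.
\end{IEEEproof}

The domain for $\cT_5$ in~\cite{MCB} is defined by the same inequalities as
for $\cS_2$, so it lies in $\{\rho\le2\}$ by Remark~\ref{rem:SE2}. This
completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

On $\SE{2}$ and $\SE{2}\times\real$, a flow along $V_2$ placed between two
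suitable flows along $V_1$ is a translation with any desired heading. Five
planners of the catalog use one such translation, and the other two use a
pair with opposite headings. The argument relies on the rotation axes being
parallel, and we leave open whether systems on $\SE{3}$ admit a comparable
reduction.

\end{document}
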